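# Adaptive Collaborative Filtering in the High Noise Regime: The Optimal Reward and the Cold Start Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study collaborative filters that learn from feedback on their own recommendations. There are $K$ user types and $L$ item types, the types and the random preference matrix are unknown, and ratings pass through a binary symmetric channel with error probability $\delta$ and capacity $C$. We let $K,L\to\infty$ with $\ln K\asymp\ln L$ and $(1-2\delta)^2KL\le1$, and put $a=\lceil\ln K/C\rceil$, $b=\lceil\ln L/C\rceil$. For i.i.d. user arrivals with any law $p_1\ge p_2\ge\cdots$ and any horizon $O(ab)$, we show that the optimal normalized gain over random guessing equals the value of an explicit deterministic problem, up to $o(ab)$. On this scale the cold start ends at the sharp threshold $\min_{s>b}as/(p_{b+1}+\cdots+p_s)$. For $N>b$ equally active users, the optimal gain then grows with slope $(N-b)/(N+b)$. The optimum is attained, with no bound on computation, by a filter whose exploration ignores the feedback.**

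## I. Introduction

A recommendation serves a user, and it also samples one entry of an unknown rating matrix. Dabeer [5] proposed a model that captures both roles. Users and items have hidden types, ratings are noisy functions of the types, and an *adaptive collaborative filter* (ACF) offers each arriving user an item that is new to that user. The state of the resulting decision problem is the entire past. The analysis in [5] treats a fixed lookahead as the noise vanishes, and names the high noise regime as a further direction.

Later work studied the cumulative reward in related models [2], [3], [4]. The closest result is that of Karzand and Bresler [8], who find the optimal regret within logarithmic factors for noiseless ratings and equally active users. Bounds of this precision cannot locate a threshold or identify the fraction of recommendations that can be made correctly. Thresholds and exact limits are known for related estimation problems in which the sampling does not depend on the data (see for example [1], [6]). They do not carry over automatically, since adaptive sampling can change the limits of clustering [14].

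In this paper, we solve the finite horizon problem of [5] to leading order when there are many types, the noise is high, and the arrivals are i.i.d. The horizons we treat are of order $\ln K\ln L/(1-2\delta)^4$, which is the scale on which the cold start can first end. Our main result says that the stochastic problem reduces to bookkeeping. Each user must spend $a$ ratings on being identified, each item must receive $b$ ratings, and no rating can be counted twice. Only ratings between users and items that meet their quotas count. All other entries between these users and items can then be predicted. This yields the optimal gain for every arrival law, and a closed form for the cold start time.

Most of the work is in the converse. The filter has infinitely many items, and it can keep or abandon each one according to the ratings it receives. We show that under any such rule, after a negligible amount of side information is supplied, almost every sampled entry is either known exactly or unpredictable. We then show that the unpredictable entries pay the quotas.

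Several ingredients have precedents. All-or-nothing transitions for non-adaptive observations appear in [11], [12], and counting conditions on the sampling graph are familiar from low rank matrix completion [9]. We use the Johnson bound for list decoding, an increment argument of the kind used for regularity lemmas [13], and an area argument as in [10]. Growing the known part of a network from a well-identified core is also the strategy of [14].

Section II gives the model. Section III states and proves the results, and Section IV concludes. The lemmas are proved in the Appendices.

## II. Data Model and Problem Formulation

We use the model of [5] with ratings written as $\pm1$. Users $i$ and items $j$ are indexed by the positive integers, and we call both *vertices*. Each vertex $v$ has a type $\theta_v$, uniform on $\{1,\dots,K\}$ for users and on $\{1,\dots,L\}$ for items. The $K\times L$ matrix $A$ has uniform $\pm1$ entries. All these variables are independent and hidden. The true preference is $X_{ij}=A(\theta_i,\theta_j)$, and the rating is $X_{ij}$ with its sign flipped independently with probability $\delta<1/2$. We write $\varepsilon=1-2\delta$.

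At times $t=1,2,\dots$, users arrive i.i.d. with law $p_1\ge p_2\ge\cdots$, independently of everything else. The support may be finite or infinite. The ACF knows $K,L,\delta,p$ and the past. It recommends an item not yet recommended to the arriving user, and observes the rating $y_t$. Let $x_t$ be the corresponding true preference. The expected number of positive ratings up to time $T$ is

$$\frac T2+\frac\varepsilon2\,G(T),\qquad G(T):=\sum_{t=1}^TE[x_t].$$

We call $G(T)$ the *gain*, and denote its supremum over all randomized ACFs by $G^*(T)$. Random guessing has gain $0$, and perfect recommendations have gain $T$.

Entropies are in nats. A $\pm1$ variable with mean $\mu$ has entropy $\ln2-\varphi(\mu)$, where $\varphi(\mu)=\sum_{k\ge1}\mu^{2k}/(2k(2k-1))$. The capacity of the rating channel is $C=\varphi(\varepsilon)$, and

$$\varepsilon^2/2\le C\le\varepsilon^2,\qquad\varphi(\varepsilon u)\le Cu^2\quad(|u|\le1).\tag{1}$$

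Put $a=\lceil\ln K/C\rceil$ and $b=\lceil\ln L/C\rceil$. All limits are taken along an arbitrary sequence of instances $(K,L,\delta,p,T)$ such that

$$K,L\to\infty,\qquad\ln K\asymp\ln L,\qquad\varepsilon^2KL\le1,\qquad T=O(ab).\tag{2}$$

**Remark:** Condition (2) covers letting $\delta\to1/2$ first and then letting the numbers of types grow. It implies $a\asymp b$ and $a,b\ge KL$. Thus the entropy of $A$ is small compared with that of the types which have to be learned.

## III. Main Results

Section III-A introduces a deterministic problem, and Section III-B states that it gives the optimal gain. Section III-C describes what any adaptive sampling rule can learn. The converse is proved in Section III-D, and an optimal ACF is constructed in Section III-E.

### A. A Deterministic Planning Problem

A *plan* consists of nondecreasing real functions $m,f_i,g_i$ on $[0,T]$ that vanish at $0$. User $i$ is *active* at time $t$ if $f_i(t)+g_i(t)>0$. We require, for all $s\le t$ and all $i$,

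$$\sum_if_i(t)=b\,m(t),\qquad f_i(t)-f_i(s)\le m(t)-m(s),\qquad g_i(t)-g_i(s)\le p_i(t-s),\tag{3}$$

and, for every user active at time $t$,

$$a+f_i(t)+g_i(t)\le p_it,\qquad a+f_i(t)+2g_i(t)\le m(t).\tag{4}$$

Let $V(T)$ be the supremum of $\sum_ig_i(T)$ over all plans.

Here $m$ counts the identified items, $f_i$ counts the ratings that user $i$ contributes to identifying them, and $g_i$ is the gain of user $i$. By (3), each item needs $b$ ratings from distinct users. The first inequality in (4) is the budget of visits. The second says that a user likes half of the identified items, and that each exploratory rating uses up a liked item with probability $1/2$.

We also use plans in which the *quota* $a$ in (4) is replaced by another number $\alpha$. For $0<\gamma<1$, the rescaling

$$t\mapsto(1-\gamma)^{-1}(m,f_i,g_i)\big((1-\gamma)t\big)\tag{5}$$

turns a plan with quota $\alpha$ into one with quota $\alpha/(1-\gamma)$. It lowers $\sum_ig_i(t)$ by at most $\gamma T$, because this sum is 1-Lipschitz.

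### B. The Optimal Gain and the Cold Start

**Theorem 1:** For the model in Section II, under (2),

$$G^*(T)=V(T)+o(ab).$$

Moreover, for every plan there is an ACF with $G(t)\ge\sum_ig_i(t)-o(ab)$ uniformly in $t\le T$.

The proof is given in the following subsections. We first derive two consequences. Define

$$T_c=\min_{s>b}\frac{a\,s}{p_{b+1}+\cdots+p_s},$$

with $T_c=\infty$ if $p_{b+1}=0$.

**Corollary 1:** Under (2), the following hold.

1) If $T\le T_c$, then $G^*(T)=o(ab)$.

2) If $T>T_c$, then $G^*(T)\ge\frac13(T/T_c-1)\,ab-o(ab)$.

3) For every arrival law, $T_c\ge4ab\sim16\ln K\ln L/(1-2\delta)^4$, with equality for the uniform law on $2b$ users.

*Proof:* Suppose a plan has $s\ge1$ active users at time $t$. By (4), each has $f_i\le\min\{p_it,m\}-a$, so (3) forces $s>b$. Use the bound $m-a$ for the $b$ most frequent of them, and $p_it-a$ for the others. This gives

$$bm\le bm+t(p_{b+1}+\cdots+p_s)-as,$$

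so $t\ge T_c$. As the $g_i$ are continuous, $V(T)=0$ for $T\le T_c$.

For Part 2, let $s$ attain the minimum in $T_c$. Comparison with $s-1$ shows that $T_cp_s\ge a$. Put $m^\circ=T_cp_{b+1}$ and $f_i^\circ=\min\{T_cp_i,m^\circ\}-a$ for $i\le s$. Then $\sum_if_i^\circ=bm^\circ$. Write $T=(1+3\tau/2)T_c$. At time $(1+\tau)T_c$, let $(m,f_i)$ jump from zero to $(1+\tau)(m^\circ,f_i^\circ)$. Both inequalities in (4) then have slack at least $\tau a$. Hence each $g_i$, $i\le s$, can rise at rate $a/T_c\le p_i$ and reach $\tau a/2$ at time $T$. The total is at least $\tau ab/2$.

Part 3 follows from $p_{b+1}+\cdots+p_s\le(s-b)/s$ and $s^2/(s-b)\ge4b$. ∎

The rates of the $b$ most frequent users do not appear in $T_c$. Additional visits by these users do nothing to end the cold start.

**Corollary 2:** Under (2), if the arrivals are uniform on $N>b$ users, then

$$G^*(T)=\frac{N-b}{N+b}\,(T-T_c)^++o(ab),\qquad T_c=\frac{aN^2}{N-b}.$$

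A single ACF attains this expression at all times up to $T$.

*Proof:* Consider a plan with $s$ active users and total gain $g$ at time $T$. Summing (4) gives

$$as+bm+g\le sT/N,\qquad as+bm+2g\le Nm.$$

Eliminating $m$ gives $(N+b)g\le s\big((N-b)T/N-aN\big)$. The right side is at most $(N-b)(T-T_c)^+$. Equality holds at every time for the plan that vanishes before $T_c$ and is then given by

$$g_i=\frac{N-b}{N+b}\cdot\frac{t-T_c}{N},\qquad f_i=\frac tN-a-g_i,\qquad m=\frac{Nf_i}{b}.\qquad∎$$

### C. What Adaptive Sampling Can Learn

Both $G^*(T)$ and $V(T)$ lie in $[0,T]$. Passing to subsequences, we may therefore assume $T\asymp a^2$. Set

$$\lambda=\ln K,\quad\Lambda=CT\asymp\lambda a,\quad D=\lceil a/\lambda^2\rceil,\quad M=\lceil T/D\rceil\asymp\lambda^2a,\quad\zeta=\min\{K,L\}^{-1/3}.$$

Then $\varepsilon^2D=O(1/\lambda)$. Both $a$ and $1/\zeta$ grow faster than every power of $\lambda$.

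Call $A$ *regular* if its row averages, its column averages, and the normalized inner products of distinct rows and of distinct columns are all at most $\zeta$ in absolute value. By Hoeffding's inequality, $A$ is regular with probability $1-o(1)$.

In this subsection and in the Appendices, we fix a regular $A$ and a *sampler*. This is a deterministic rule that selects $T$ distinct user-item pairs, each as a function of the earlier ratings. An ACF becomes a sampler once we condition on the arrivals and on its own randomness. All estimates are uniform in $A$ and in the sampler. A sampler can reach only finitely many vertices, so their types and the ratings form a finite sample space. Random variables below are functions on this space.

A vertex is *mature* once it has $D$ ratings. Each side (users or items) has at most $M$ mature vertices, and we name them by their *rank* in order of maturity. A rating is *mature* if both its endpoints were mature before it, and is *young* otherwise.

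The *exposure sequence* lists $y_1,y_2,\dots$ and inserts the type of each vertex just after its $D$th rating, with the user first in case of a tie. Let $\bar x_t$ be the conditional mean of $x_t$ given the symbols preceding $y_t$. For a mature vertex $v$, let $\pi_v$ be the conditional law of $\theta_v$ given the symbols preceding it. Put $\chi_v=k\sum_l\pi_v(l)^2-1$, where $k\in\{K,L\}$ is the number of types on its side.

We say the types are *spread* if, on each side, the numbers $n_l$ of mature vertices of type $l$ satisfy $k\sum_ln_l^2\le\lambda M^2$.

**Lemma 1:** We have $E\sum_{v\text{ mature}}\chi_v=O(\Lambda)$ and $E\sum_{t\text{ young}}\bar x_t^2=O(T/\lambda)$. The types are spread with probability $1-O(1/\lambda)$.

A *random set* $S$ means a random set of mature vertices, specified by their sides and ranks. Its weight $w(S)$ counts $a$ for each user and $b$ for each item. A rating is *inside* $S$ if it is mature and both its endpoints are in $S$. Let $z_t(S)$ count these ratings up to time $t$. Write $y^t=(y_1,\dots,y_t)$, and define the redundancy

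$$R_t=t\ln2-H(y^t)\ge0.$$

**Lemma 2:** For each $t\le T$ there is a random set $S_t$ with $E|S_t|=O(a)$ and

$$R_t\le C\,E[z_t(S_t)-w(S_t)]+o(\Lambda).$$

Given side information $W$, call a mature rating $t$ *known* if $|E[x_t\mid W,y^{t-1}]|=1$, and *blind* otherwise.

**Lemma 3:** There is a random variable $W$ with $H(W)=o(\Lambda)$ such that, for every $W'$ with $H(W')=O(a\ln\lambda)$,

$$E\sum_{t\text{ blind}}\big|E[x_t\mid W,W',y^{t-1}]\big|=o(T).$$

Fix this $W$. Up to time $t$, let $\kappa_t$ count the known ratings, and let $u_t(S)$ count the blind ratings inside $S$.

**Lemma 4:** For each $t\le T$ and each random set $S$ with $E|S|=O(a)$,

$$R_t\ge C\,E[\kappa_t+u_t(S)-w(S)]-o(\Lambda).$$

We also need a bound on the entropy of a random set. Comparing its law with the law proportional to $\lambda^{-10|S|}$ on subsets of the $2M$ ranks gives

$$H(S)\le10\ln\lambda\;E|S|+O(a/\lambda^8).\tag{6}$$

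**Proposition 1:** The following hold for each $t\le T$.

1) The gain $G(T)$ is at most $o(T)$ plus the expected number of known ratings whose true preference is $+1$.

2) The expected number of known ratings up to time $t$ that are not inside $S_t$ is $o(T)$.

3) The blind ratings inside $S_t$ up to time $t$ can be allotted, each to at most one of its endpoints, so that each user of $S_t$ gets at most $a$ and each item at most $b$. The total shortfall from these quotas has expectation $o(T)$.

4) Let $S$ be a random set with $m$ items and $E|S|=O(a)$. Among the ratings of user $i$ inside $S$ up to time $t$, let $\beta_i$ be the number of blind ones, and $\ell_i$ the number of known ones with true preference $+1$. Then $E\sum_{i\in S}(\beta_i+2\ell_i-m)^+=o(T)$.

*Proof:* Young ratings contribute $o(T)$ to the gain by Lemma 1 and the Cauchy–Schwarz inequality. Blind ratings contribute $o(T)$ by Lemma 3. This proves Part 1.

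Put $\Phi=u_t-w$, let $S'$ maximize $\Phi$ over subsets of $S_t$, and let $\Delta=\Phi(S')-\Phi(S_t)\ge0$. Let $\kappa'$ count the known ratings up to time $t$ that are not inside $S_t$. Then $z_t(S_t)=\kappa_t-\kappa'+u_t(S_t)$. Lemma 2 and Lemma 4, the latter applied to $S'$, give

$$E[\kappa'+\Delta]=o(T).$$

This proves Part 2. For any $B\subseteq S_t$, the number of blind ratings inside $S_t$ that touch $B$ is

$$u_t(S_t)-u_t(S_t\setminus B)\ge w(B)-\Delta.$$

Make $a$ copies of each user and $b$ copies of each item. By the deficiency form of Hall's theorem, all but at most $\Delta$ copies can be matched to distinct incident ratings. This proves Part 3.

For Part 4, let $B$ be the set of users whose term is positive, and $B'$ the set of items of $S$. No pair is rated twice, and $1+X_{ij}\ge0$. Summing $1+X_{ij}$ over $B\times B'$ therefore gives

$$\sum_{i\in B}(\beta_i+2\ell_i-m)\le\sum_{B\times B'}X_{ij}-\sum_{\substack{s\le t\text{ blind}\\\text{inside }B\cup B'}}x_s.$$

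The last sum has expectation $o(T)$, by (6) and Lemma 3 with $W'=B\cup B'$. Regularity gives $\|A\|_{\rm op}^2\le L(1+K\zeta)$. So when the types are spread, the first sum on the right is at most $\lambda M^2\sqrt{1/K+\zeta}=o(T)$. The left side and the last sum are always $O(T)$, so the event that the types are not spread contributes $O(T/\lambda)$. ∎

### D. The Converse

Fix an ACF, a number $\gamma\in(0,1)$ and an integer $J$. Constants may depend on $\gamma$ and $J$. Put $h=\lfloor T/J\rfloor$ and $t_k=kh$, and call $(t_{k-1},t_k]$ *stage* $k$. We apply Proposition 1 conditionally and then average over $A$, the arrivals and the randomness of the ACF. Irregular matrices cost $o(T)$.

**An approximate plan:** Let $\hat S_k=S_{t_1}\cup\cdots\cup S_{t_k}$, with user set $I_k$ and $m_k$ items. To each vertex of $\hat S_k\setminus\hat S_{k-1}$, give the ratings allotted to it for $S_{t_k}$. Such a rating is not inside any earlier set, so no rating is used twice. Define cumulative quantities $f_{ik},g_{ik}$, starting from zero, by the following increments.

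- $\Delta f_{ik}$ is the number of ratings of user $i$ given to items of $\hat S_k\setminus\hat S_{k-1}$.
- $\Delta g_{ik}$ is the smaller of $p_ih$ and the number of known ratings of user $i$ in stage $k$ that are inside $\hat S_k$ and have true preference $+1$.

Write $\Delta m_k=m_k-m_{k-1}$. Then $\Delta f_{ik}\le\Delta m_k$, and the shortfall

$$\Gamma_k=b\Delta m_k-\sum_i\Delta f_{ik}\ge0$$

has expectation $o(T)$.

In any fixed time interval, the variances of the users' visit counts sum to at most $T$. By Cauchy–Schwarz, the absolute deviations of these counts from their means, summed over $I_J$, have expectation at most $(T\,E|I_J|)^{1/2}=o(T)$. Parts 1 and 2 of Proposition 1 now give

$$G(T)\le E\sum_ig_{iJ}+o(T).$$

A user in $I_k$ has at least $a+f_{ik}$ blind ratings inside $\hat S_k$ by time $t_k$, apart from that user's own shortfall. Hence the bound on the visit counts, together with Parts 3 and 4, shows that

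$$\sum_{k\le J}\sum_{i\in I_k}\Big[(a+f_{ik}+g_{ik}-p_it_k)^++(a+f_{ik}+2g_{ik}-m_k)^+\Big]\tag{7}$$

has expectation $o(T)$.

By Markov's inequality, (7) and all the shortfalls are $o(T)$ with probability $1-o(1)$. Since $\sum_ig_{iJ}\le T$, some outcome in this event also has $\sum_ig_{iJ}\ge G(T)-o(T)$. Fix such an outcome. The allotments give $w(S_{t_k})\le T+o(T)$, so $|\hat S_J|=O(a)$.

**Repairing the plan:** Delete every user for whom some bracket in (7) exceeds $\gamma a/2$. There are $o(a)$ such users, and each has $f_{iJ},g_{iJ}\le m_J=O(a)$. So the total gain and the $\Gamma_k$ change by $o(T)$.

If no user survives, then $G(T)\le o(T)$ and we are done. Otherwise let $k_0$ be the first index for which $I_{k_0}$ contains a survivor. Reset $m_k=0$ for $k<k_0$. This adds the earlier shortfalls to $\Gamma_{k_0}$, which remains $o(T)$.

For $k\ge k_0$, let $s_k$ be the number of survivors in $I_k$. Each has $0\le f_{ik}\le m_k-a/2$, so

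$$s_k(m_k-a/2)\ge bm_k-o(T).$$

As $a/2\le m_k=O(a)$, it follows that $s_k\ge(1+c)b$ for a constant $c>0$. The unused capacities $\Delta m_k-\Delta f_{ik}$ of these users sum to $(s_k-b)\Delta m_k+\Gamma_k$. Distribute $\Gamma_k$ among the $\Delta f_{ik}$ in proportion to these capacities. Each increases by at most $\Gamma_k/(cb)=o(a)$ and remains at most $\Delta m_k$.

Now $\sum_if_{ik}=bm_k$, and the survivors in $I_k$ satisfy (4) at time $t_k$ with quota $(1-\gamma)a$. On $[t_k,t_{k+1})$, set $m=m_k$ and $f_i=f_{ik}$, and let $g_i$ move linearly from $g_{i,k-1}$ to $g_{ik}$, where $g_{i,-1}=0$. Keep all the functions constant from $t_J$ on. This is a plan with quota $(1-\gamma)a$ and total gain at least $\sum_ig_{iJ}-h$. By (5),

$$G(T)\le V(T)+\gamma T+T/J+o(T).$$

Since $\gamma$ and $J$ are arbitrary, the upper bound in Theorem 1 follows.

### E. An ACF That Follows a Plan

Keep $\gamma,J,h,t_k$ as above. Rescale the given plan by (5), so that its quota is at least $(1+\gamma)a$. Let $m_k,f_{ik},g_{ik}$ be its values at $t_k$, and $I_k$ its set of active users. By (3) and (4), $|I_k|\le T/a$ and $m_k\le T/b$, and $|I_k|>b$ unless $I_k$ is empty. We ignore rounding to integers, which changes each user's counts by $O(1)$ and the totals by $O(a)$.

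**The filter:** Items $m_{k-1}+1,\dots,m_k$ form *batch* $k$. Before any rating is seen, choose the following entries.

- *Probes.* User $i\in I_J$ has $\Delta f_{ik}+a_{ik}$ probes in batch $k$, forming a uniformly random subset of the batch. These subsets are independent. The numbers $0\le a_{ik}\le\Delta m_k-\Delta f_{ik}$ sum to $a$, and vanish after the first $k$ with $i\in I_k$. They exist by (4). Let $E_k$ be the set of probes in $I_k\times\{1,\dots,m_k\}$, so that $|E_k|=a|I_k|+bm_k\le T$.
- *Checks.* For each $k$, put the other entries of $I_k\times\{1,\dots,m_k\}$ in random order and take the first fraction $\nu$. The constant $\nu>0$ is so small that, with probability $1-o(1)$, no user has more than $\gamma a/2$ checks in all.

Each user's probes and checks form a task list, ordered by the first $k$ for which they are needed. At time $t_k$, the ACF estimates the remaining entries of $I_k\times\{1,\dots,m_k\}$ by the signs of their conditional means, given the ratings of $E_k$ and of the checks for $k$.

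In stage $k+1$, the first $\Delta g_{ik}$ visits of user $i$ are *harvest visits*. At such a visit the ACF recommends one of the first $m_k$ items that is estimated to be liked, is new to the user, and is not on the user's task list. At any other visit it performs the user's next task. Whenever the prescribed action or estimate is unavailable, it recommends a never-used item outside the batches.

**The tasks finish on time:** Put $\tilde p_i=\min\{p_i,m_J/h\}$. The inequalities (4) at the times $t_k$, and $\Delta g_{ik}\le p_ih$, remain valid with $\tilde p_i$ in place of $p_i$. Since $\tilde p_ih=O(a)$, a Chernoff bound shows that with probability $1-o(1)$ every user in $I_J$ makes at least $\tilde p_ih-a^{2/3}$ visits in every stage. A user in $I_k$ then has at least $(1+\gamma)a+f_{ik}-Ja^{2/3}$ non-harvest visits by time $t_k$. At most $a+f_{ik}+\gamma a/2$ tasks are due by then.

**The estimates are accurate:** Fix $k$ with $I_k$ nonempty. Consider a fixed set $S$ with $s$ users from $I_k$ and a fraction $q_l$ of batch $l$, for each $l\le k$. The expected number of probes with both endpoints in $S$ is

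$$\sum_{i\in S}\sum_{l\le k}q_l(a_{il}+\Delta f_{il})\le as+b\sum_lq_l\Delta m_l=w(S).$$

By Hoeffding's inequality for sampling without replacement [7], an excess of $a^{7/4}$ has probability $\exp(-\Omega(a^{3/2}))$. There are $2^{O(a)}$ sets. So with probability $1-o(1)$, every $S$ contains at most $w(S)+o(T)$ probes.

For such a design and a regular $A$, apply Lemma 2 to a sampler that begins by reading $E_k$. The ratings $Y$ of $E_k$ then have redundancy $o(\Lambda)$. Let $\theta$ denote the types of $I_k$ and of the first $m_k$ items. Given $A$, the mutual information between $\theta$ and $Y$ is $C|E_k|$ minus this redundancy. Also $H(\theta)\le C|E_k|\le\Lambda$ and $H(A)\le KL=o(\Lambda)$. Averaging over $A$ and the design gives

$$H(A,\theta\mid E_k,Y)=o(\Lambda).\tag{8}$$

Let $e_q$ be the minimum mean square error for the true preference at position $q+1$ of the random order, given the design, $Y$ and the ratings at the first $q$ positions. By exchangeability, $e_q$ is nonincreasing. By (1), the rating at position $q+1$ carries at least $Ce_q$ nats about $(A,\theta)$. Each user in $I_k$ has at least $\gamma a$ unprobed entries, so the number $Q$ of checks is at least $\nu\gamma ab$. Thus (8) gives

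$$CQe_Q\le C\sum_{q<Q}e_q=o(\Lambda),$$

and $e_Q=o(1)$. The sign of a conditional mean errs with probability at most the mean square error. The expected number of wrong estimates is therefore $o(T)$.

**The gain:** Non-harvest recommendations are chosen independently of $X$, so their expected gain is zero. By (4), a user $i\in I_k$ has at least $2g_{ik}+\gamma a/2$ entries among the first $m_k$ that are not tasks. By regularity and Hoeffding's inequality, with probability $1-o(1)$ at least $g_{ik}$ of them are liked, for all $i$ and $k$.

At most $g_{i,k-1}$ of these entries were harvested before stage $k+1$. So the number of the user's harvest visits in that stage that fail to deliver a liked item is at most the number of wrong estimates for that user. For $t_k\le t<t_{k+1}$, it follows that

$$G(t)\ge\sum_ig_{i,k-1}-o(T).$$

This falls short of the original plan's gain at time $t$ by at most $\gamma T+2T/J+o(T)$. Letting $\gamma\to0$ and $J\to\infty$ sufficiently slowly completes the proof of Theorem 1. ∎

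## IV. Conclusion

In the regime (2), with i.i.d. arrivals, we have reduced optimal adaptive collaborative filtering to a deterministic planning problem. The noise enters only through the channel capacity, and the numbers of types only through their logarithms. The cold start ends at an explicit time, which no use of feedback can bring forward. Feedback is needed to choose the items that earn the gain, but the exploration can be fixed in advance.

Our ACF evaluates exact conditional means, and we do not know whether a polynomial time filter can attain the same threshold. The theorem also leaves open lower noise levels, where learning $A$ is no longer a negligible cost, and arrival laws that change with time.

## Appendix I
## Proof of Lemma 1

Fix a vertex $v$ with $k$ possible types. Let $\varrho_v$ be the smaller of $D$ and its final number of ratings, so that $\sum_v\varrho_v\le2T$. For $0\le r\le D$, let $\pi^r$ be the law of $\theta_v$ given all other types and all ratings up to the $r$th rating of $v$ (up to time $T$ if there is none). Only ratings of $v$ change this law. The sequence $\chi^r=k\sum_l\pi^r(l)^2-1$ is a nonnegative submartingale with $\chi^0=0$.

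Consider a rating $y$ of $v$. Let $x(l)$ be its true preference when $\theta_v=l$, and put $\bar x=\sum_l\pi^r(l)x(l)$. Bayes' rule multiplies $\pi^r(l)$ by $(1+\varepsilon x(l)y)/(1+\varepsilon\bar xy)$. The conditional second moment of this factor is

$$1+\frac{\varepsilon^2(x(l)-\bar x)^2}{1-\varepsilon^2\bar x^2}\le1+5\varepsilon^2.$$

Therefore

$$E\chi^D\le5\varepsilon^2E\sum_{r<\varrho_v}(1+\chi^r)\le5\varepsilon^2\big(E\varrho_v+D\,E\chi^D\big).$$

As $\varepsilon^2D\to0$, we get $E\chi^D\le6\varepsilon^2E\varrho_v$. The exposure sequence reveals only some of the other types, so convexity gives $E[\chi_v;v\text{ matures}]\le E\chi^D$. Summing over $v$ proves the first claim.

Regularity and Cauchy–Schwarz give $|\bar x|\le\zeta+\sqrt{\chi^r}$. By Jensen's inequality, the expected sum of $\bar x_t^2$ over the first $\varrho_v$ ratings of $v$ is at most

$$2\zeta^2E\varrho_v+2D\,E\chi^D=O(E\varrho_v/\lambda).$$

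Every young rating is among the first $D$ ratings of one of its endpoints. This proves the second claim.

On either side, the vector $n=(n_l)$ equals $\sum_v\pi_v$ plus a martingale whose expected squared norm is at most $M$. Also $k\|\sum_v\pi_v\|^2\le M\sum_v(1+\chi_v)$. Hence

$$E[k\|n\|^2]\le2M(M+O(\Lambda))+2kM=O(M^2).$$

Markov's inequality gives the third claim. ∎

## Appendix II
## Two Auxiliary Lemmas

Put $\eta=\lambda^{-5}$, so that $\eta M^2=O(T/\lambda)$. A *witness* for a mature vertex $v$ is a vector $\omega\in[-1,1]^M$, indexed by the ranks of the other side and zero on unused ranks, such that $\sum_u\omega(u)X_{vu}\ge\eta M$. Here $X_{vu}$ is the true preference of the pair. The first lemma says that a witness nearly determines the type.

**Lemma 5:** There is a fixed set of $\exp(O(a/\lambda^8))$ *keys*, and a fixed rule that maps a key, a side and a vector to a list of at most $\lambda^{12}$ types, with the following property. Suppose the types are spread and each vertex of a set $B$ is given one witness. Then, for some key, the type of every vertex of $B$ is in the list produced from its witness.

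*Proof:* A key records $r=\lceil\eta^{-2}\ln^2T\rceil$ ranks on each side together with their types, with an arbitrary type for an unused rank. The logarithm of the number of keys is $O(\ln^{13}T)=O(a/\lambda^8)$.

We describe the rule for users; items are symmetric. The score of a candidate type $k$ is $M^{-1}\sum_u\omega(u)A(k,\theta_u)$. Estimate it by averaging over the ranks in the key. List the types whose estimate is at least $2\eta/3$, truncating the list if it is too long.

If the ranks are drawn independently and uniformly, a given estimate errs by more than $\eta/3$ with probability at most $2e^{-r\eta^2/18}$. By a union bound, some key has no such error for any vertex of $B$ and any candidate type. For this key, the untruncated list contains the true type, and each of its members has score at least $\eta/3$. If it has $q$ members, spread and regularity give

$$\frac{q\eta}3\le\frac1M\sum_ln_l\Big|\sum_{k\in\text{list}}A(k,l)\Big|\le\sqrt{\lambda(q+q^2\zeta)}.$$

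Since $\lambda\zeta=o(\eta^2)$, we get $q\le18\lambda^{11}$. So no truncation occurs. ∎

Now fix $t\le T$ and write $Y=y^t$. For a random set $S$, let $Z_S$ consist of $S$ and the types of its members. Define

$$\Pi(S)=E\sum_{\substack{s\le t\text{ mature}\\\text{not inside }S}}E[x_s\mid Y,Z_S]^2.$$

**Lemma 6:** For every random set $S$,

$$R_t\le C\,E[z_t(S)-w(S)]+C\,\Pi(S)+H(Z_S\mid Y)+O\Big(a+\ln\lambda\;E|S|+\sqrt{\Lambda H(S)}\Big).\tag{9}$$

Consequently, if $H(Z_S\mid Y)\le\sqrt\lambda\,E|S|+O(\Lambda)$, then $E|S|=O(a)$.

In this lemma and in Appendix III, the sampler is stopped at time $t$, so that $S$ contains only vertices mature by then. The proofs of Lemmas 1 and 5 apply unchanged to the stopped sampler, with the same $D$ and $M$.

*Proof:* Let $\xi_1,\xi_2,\dots$ be the exposure sequence, padded with constants to a fixed length. Let $d_q$ be the relative entropy of the law of $\xi_q$ given $(S,\xi^{q-1})$ with respect to its law given $\xi^{q-1}$. By the chain rule,

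$$\sum_qE\,d_q=I(S;\xi)\le H(S).\tag{10}$$

Reveal $S$ first, and then the exposure sequence with the types of vertices outside $S$ erased. What has been revealed determines the kind of the next symbol and whether it is erased. Thus $H(Y,Z_S\mid S)$ is the sum of the conditional entropies of the retained symbols.

*Type symbols.* Suppose $\xi_q=\theta_v$ is retained, and let $\pi'$ be its law given $(S,\xi^{q-1})$. Conditioning on the erased symbols can only lower the entropy, so it suffices to bound $H(\pi')$ from below. The variational formula for relative entropy gives $E_{\pi'}\ln(k\pi_v)\le d_q+\ln(1+\chi_v)$. Hence

$$\ln k-H(\pi')=d_q+E_{\pi'}\ln(k\pi_v)\le2d_q+\ln\lambda+\chi_v/\lambda.$$

By (6), (10) and Lemma 1, the type symbols contribute at least $C\,Ew(S)-O(a+\ln\lambda\,E|S|)$.

*Rating symbols.* Let $\mathcal G_s$ be the information revealed before $y_s$. Put $\mu_s=E[y_s\mid\mathcal G_s]$ and $c_s=E[\bar x_s\mid\mathcal G_s]$. Let $d'_s$ be the relative entropy between the $\pm1$ laws with means $\mu_s$ and $\varepsilon c_s$. Given the preceding symbols of the full exposure sequence, $y_s$ has mean $\varepsilon\bar x_s$. So joint convexity and (10) give $\sum_sE\,d'_s\le H(S)$.

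We have the identity

$$\varphi(\mu_s)=\varphi(\varepsilon c_s)+\varphi'(\varepsilon c_s)(\mu_s-\varepsilon c_s)+d'_s.$$

By (1) and Pinsker's inequality, the right side is at most $Cc_s^2+2\varepsilon\sqrt{2d'_s}+d'_s$. Therefore

$$\sum_sE\varphi(\mu_s)\le C\sum_sEc_s^2+O\big(\sqrt{\Lambda H(S)}\big)+H(S).$$

The information $\mathcal G_s$ determines whether rating $s$ is young, inside $S$, or neither. In $\sum_sEc_s^2$, the young ratings contribute $O(T/\lambda)$ by Lemma 1, and those inside $S$ contribute at most $Ez_t(S)$. For the others $\bar x_s=x_s$, and $\mathcal G_s$ is determined by $(Y,Z_S)$. By Jensen's inequality they contribute at most $\Pi(S)$.

The rating symbols have total entropy $t\ln2-\sum_sE\varphi(\mu_s)$. Adding the two contributions and using $H(Y)\ge H(Y,Z_S\mid S)-H(Z_S\mid Y)$ proves (9).

For the last claim, use $R_t\ge0$, the bounds $z_t(S)\le T$ and $\Pi(S)\le T$, the inequality $\sqrt{\Lambda H(S)}\le\Lambda+H(S)$, and (6). Since $Cw(S)\asymp\lambda|S|$, (9) gives $\lambda E|S|=O(\Lambda+\sqrt\lambda\,E|S|)$. ∎

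## Appendix III
## Proof of Lemma 2

Among the finitely many random sets, choose $S$ to minimize

$$H(Z_S\mid Y)-\sqrt\lambda\,E|S|.$$

Comparison with the empty set gives $H(Z_S\mid Y)\le\sqrt\lambda\,E|S|$. By Lemma 6, $E|S|=O(a)$, and so $H(Z_S\mid Y)=o(\Lambda)$. In view of (6) and (9), it remains to show that $\Pi(S)=o(T)$.

Put $P_s=E[x_s\mid Y,Z_S]$. Charge each mature rating not inside $S$ to an endpoint outside $S$, choosing the user if both qualify. For a mature vertex $v\notin S$, let $\omega_v$ have entry $P_s$ at the other endpoint of each rating $s$ charged to $v$, and zero elsewhere. These vectors are functions of $(Y,Z_S)$.

If the types are spread, let $B$ be the set of $v$ for which $\omega_v$ is a witness. Otherwise let $B$ be empty. Now $\Pi(S)$ is the expected sum of $P_sx_s$ over the charged ratings. When the types are spread, a vertex contributes at most $M$ to this sum if it is in $B$, and at most $\eta M$ otherwise. Hence

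$$\Pi(S)\le M\,E|B|+O(T/\lambda).\tag{11}$$

By Lemma 5, we can recover $Z_{S\cup B}$ from $(Y,Z_S)$, the set $B$, a key, and one list index for each member of $B$. With (6), this gives

$$H(Z_{S\cup B}\mid Y)\le H(Z_S\mid Y)+O\big(\ln\lambda\;E|B|+a/\lambda^8\big).$$

By the minimality of $S$, the left side is at least $H(Z_S\mid Y)+\sqrt\lambda\,E|B|$. Thus $E|B|=O(a/\lambda^8)$, and (11) gives $\Pi(S)=O(T/\lambda)$. ∎

## Appendix IV
## Proof of Lemma 3

For a random variable $W$, put

$$\Psi(W)=E\sum_{t\text{ mature}}\big|E[x_t\mid W,y^{t-1}]\big|\in[0,T].$$

Choose $W_0$ to maximize $\Psi(W)-T\,H(W)/(a\sqrt\lambda)$ over the finitely many partitions of the sample space. Then $H(W_0)\le a\sqrt\lambda$, and

$$\Psi(W_0,W'')\le\Psi(W_0)+o(T)\quad\text{whenever }H(W'')=O(a\ln\lambda).\tag{12}$$

Let $\sigma_t\in\{\pm1\}$ be the sign of $E[x_t\mid W_0,y^{t-1}]$, so that $\Psi(W_0)=E\sum_{t\text{ mature}}\sigma_tx_t$. We convert this correlation into exact knowledge of about as many entries.

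Start with all vertices unmarked, and go through the mature ratings in order. Charge a rating to its user if the user is unmarked. Otherwise charge it to its item if the item is unmarked, and leave it uncharged if both are marked. Whenever the number of ratings charged to $v$ reaches a multiple of $\lceil\eta M\rceil$, inspect the sum of $\sigma_tx_t$ over those ratings. Mark $v$ if this sum is at least $\eta M$.

The final sum charged to any vertex is at most $\eta M+\lceil\eta M\rceil$. The charged ratings therefore contribute at most $O(\eta M^2)=O(T/\lambda)$ to $\sum\sigma_tx_t$. So the expected number of uncharged mature ratings is at least $\Psi(W_0)-O(T/\lambda)$.

When a vertex is marked, the signs $\sigma_t$ of the ratings charged to it form a witness. If the types are spread, let $B$ be the set of marked vertices, and let $W_1$ record

- the set $B$ and a key from Lemma 5;
- for each member of $B$, the inspection at which it was marked (one of at most $1/\eta$), and the index of its type in its list.

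Otherwise let $B$ be empty and let $W_1$ be a special symbol. By (6),

$$H(W_1)=O\big(\ln\lambda\;E|B|+a/\lambda^8\big).$$

Put $W=(W_0,W_1)$, and suppose the types are spread. An observer with $(W,y^{t-1})$ can reproduce the signs, charges and marks before time $t$. At each mark, the observer has the witness and reads off the type. Hence every uncharged mature rating is known, and

$$E\kappa_T\ge\Psi(W_0)-O(T/\lambda).\tag{13}$$

In particular, $Z_B$ is a function of $(W,y^T)$, so $H(Z_B\mid y^T)\le H(W_0)+H(W_1)$. Lemma 6 gives $E|B|=O(a)$. Thus $H(W_1)=O(a\ln\lambda)$ and $H(W)=o(\Lambda)$.

Finally, apply (12) with $W''=(W_1,W')$. Together with (13), it gives $\Psi(W,W')\le E\kappa_T+o(T)$. The known ratings contribute exactly $E\kappa_T$ to $\Psi(W,W')$, so the blind ratings contribute $o(T)$. ∎

## Appendix V
## Proof of Lemma 4

Let $\iota_s=1$ if rating $s$ is known or inside $S$, and $\iota_s=0$ otherwise. Then $\sum_{s\le t}\iota_s=\kappa_t+u_t(S)$. The variable $\iota_s$ is a function of $(W,S,y^{s-1})$, and $\iota_sx_s$ is a function of $(W,Z_S,y^{s-1})$. Encoding $y_s$ with the probabilities $(1+\varepsilon\iota_sx_sy_s)/2$ gives

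$$H(y^t)\le H(W)+H(Z_S)+t\ln2-E\sum_{s\le t}\iota_s\ln(1+\varepsilon x_sy_s).\tag{14}$$

Here $H(Z_S)\le H(S)+C\,Ew(S)$, and $H(W)+H(S)=o(\Lambda)$ by (6). Also,

$$\ln(1+\varepsilon x_sy_s)=C+(x_sy_s-\varepsilon)\operatorname{artanh}\varepsilon.$$

Given all the types $\theta$ and $y^{s-1}$, the product $x_sy_s$ has mean $\varepsilon$. Moreover, $\sum_sI(W,S;y_s\mid\theta,y^{s-1})\le H(W,S)$. The Pinsker and Cauchy–Schwarz inequalities therefore give

$$\Big|E\sum_{s\le t}\iota_s(x_sy_s-\varepsilon)\Big|\le\sqrt{2T\,H(W,S)}.$$

After multiplication by $\operatorname{artanh}\varepsilon=O(\sqrt C)$, this is $o(\Lambda)$. Substituting in (14) proves the lemma. ∎
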